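# Which symmetries make deep learning non-universal? The cost of every symmetry of the hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbe and Boix-Adserà showed that training which is equivariant to all permutations or all sign flips of the input is not a universal learning method. We determine how far such lower bounds extend, for every group $G$ of symmetries of the hypercube $\{+1,-1\}^d$.

For noisy gradient descent (GD) on a single target, the worst-case cost of equivariance is polynomially related to the size of the largest orbit of $G$. One explicit ReLU network with $O(d)$ neurons attains the lower bound for all groups at once. The groups of polynomial cost are exactly those that act with polynomial order outside an invariant set of $O(\log d)$ coordinates.

For classes of targets the threshold is different: assuming exponentially secure pseudorandom functions, equivariant learning is universal if and only if $|G|\le \mathrm{poly}(d)$. Finally, under subexponential LWE, every group of super-quasipolynomial order has a fixed noiseless target that is hard for all equivariant algorithms, including stochastic gradient descent (SGD).

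## 1 Introduction

Gradient descent on a specially built network can emulate any efficient learning algorithm [AS20, AKM+21]. Standard networks differ from these constructions in that their training has symmetries. An algorithm is *$G$-equivariant* if transforming the training inputs by $g\in G$ transforms the learned function accordingly, in distribution. Abbe and Boix-Adserà [AB22] call an algorithm "regular" when its group is large, and they prove that regularity can make a single, easily computed function hard to learn.

Their master theorem bounds the progress of GD in terms of the *$G$-alignment* of the target. It holds for every compact group, but does not say whether a given group has any target of small alignment. Their applications treat permutations, signed permutations and rotations. This leaves open what "large" should mean:

> *Which groups are incompatible with universal learning? For a given group, what is the strongest lower bound that equivariance implies?*

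We study these questions on $\mathcal H_d=\{+1,-1\}^d$, whose symmetry group is the group $B_d$ of signed permutations. Let $G\le B_d$. If a set $Y$ of coordinates is $G$-invariant, write $G^Y$ for the group of signed permutations that $G$ induces on it.

**Definition 1.1 (Effective order).** The effective order of $G$ is
$$|G|_{\rm eff}=\min\big\{\,2^{|Z|}\,|G^{[d]\setminus Z}| \;:\; Z\subseteq[d]\text{ is $G$-invariant}\,\big\}.$$

**Examples.** If $G$ is transitive on coordinates, then $|G|_{\rm eff}=\min(|G|,2^d)$. This gives $2^d$ for the group $B_d$ of fully-connected networks. For a convolutional network with disjoint patches of size $r$, the natural group shifts the patches cyclically and applies a common signed permutation inside them. Its effective order is polynomial exactly when $r\log r=O(\log d)$. The group of all permutations of the first $\lceil\log d\rceil$ coordinates has superpolynomial order, but effective order at most $2d$.

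**Summary of this work.** The table lists the worst-case cost of $G$-equivariance on problems that are easy without it, up to factors $\mathrm{poly}(d)$.

| Problem | Upper bound | Lower bound for GD | Lower bound for all algorithms (conditional) |
|---|---|---|---|
| One function | $\lvert G\rvert_{\rm eff}^{O(1)}$ | $\lvert G\rvert_{\rm eff}^{\Omega(1)}$ | $\exp\big((\log\lvert G\rvert/\log d)^{\Omega(1)}\big)$ |
| A class | $\min(\lvert G\rvert,2^d)^{O(1)}$ | $\min(\lvert G\rvert,2^d)^{\Omega(1)}$ | $\min(\lvert G\rvert,2^d)^{\Omega(1)}$ |

### 1.1 Related work

Equivariance was used for sample lower bounds in [Ng04, LZA21], and for computational lower bounds in [Sha18, AS20, MS21, AB22]. Later work computes alignments for multi-index models under rotations [LM26] and for the Möbius function under certain abelian groups [Poz26]. Other work proves hardness of fixed parities for specific networks [ACHK24, SS25]. These results concern particular groups or architectures. We know of no earlier classification over all groups.

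In permutation group theory, Babai and Pyber [BP94] bound the number of orbits on the power set from below, and Sabatini [Sab24] constructs sets whose stabilizers have restricted structure. The closest result to our Theorem 3.1 is that of Duyan, Halasi and Maróti [DHM18]: a transitive group of degree $d$ has a coloring with at most $48|G|^{1/d}$ colors and trivial stabilizer. We need an upper bound on the number of orbits that also covers intransitive groups. Our proof uses only entropy.

Our hard target adapts the robustly self-ordered graphs of Goldreich and Wigderson [GW22], including their idea of using expansion on pairs. We remove label noise by rounding, as in [BPR12]. Periodic neurons with noisy labels and Gaussian inputs were shown to be hard in [SZB21]. The Natarajan dimension of groups is studied in [Li26] for a different learning problem.

### 1.2 Contribution 1: Matching bounds for noisy gradient descent (GD)

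**Theorem 1.2 (Informal statement of Theorems 3.4 and 3.6).** There is one explicit Boolean function $f_*$ such that, for every $G\le B_d$, weak-learning $f_*$ by $G$-equivariant GD costs $|G|_{\rm eff}^{\Omega(1)}$. Conversely, every bounded function is learned by some $G$-equivariant GD, and some $G$-equivariant SGD, at cost $|G|_{\rm eff}^{O(1)}$.

So no argument based only on equivariance can improve this lower bound by more than a constant power, for any group.

**Proof ideas.** We build $f_*$ so that its correlation with $f_*\circ g$ decays exponentially in the number of coordinates that $g$ changes. Burnside's lemma then bounds the alignment in terms of a number of orbits. The main step is to show that a group with many orbits has small effective order. We choose $Z$ by minimizing an entropy potential. This ensures that each remaining coordinate is moved by the stabilizer of a random point with probability at most $1/2$. Intersections of independent stabilizers then shrink geometrically.

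### 1.3 Contribution 2: The threshold for universality

**Theorem 1.3 (Informal statement of Theorem 4.2).** If $|G|\le\mathrm{poly}(d)$, then every efficiently learnable class has an efficient $G$-equivariant learner. Otherwise, some class that is learnable with $d$ statistical queries is hard for $G$-equivariant GD. Under a cryptographic assumption, such a class can be made hard for every $G$-equivariant algorithm.

The thresholds of Theorems 1.2 and 1.3 differ. Equivariance to permutations of $\log d$ coordinates destroys universality, yet no single target witnesses this.

**Proof idea.** A standard device for separating learning models is to put a secret key where only the intended learner can read it. We store the key in the orientation of the target, which is the information that equivariance discards.

### 1.4 Contribution 3: Hardness for stochastic gradient descent (SGD)

The SGD lower bounds of [AB22] use all permutations or all sign flips, together with Gaussian label noise. Their sum-mod-8 problem turns out to have an equivariant learner of size $d^{O(\log d)}$ (Proposition 5.4). A different target gives a stronger bound, without noise and for general groups.

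**Theorem 1.4 (Informal statement of Corollary 5.3).** Under subexponential LWE, every $G\le B_d$ has a Boolean periodic neuron that takes time $\exp((\log|G|/\log d)^{\Omega(1)})$ to weak-learn equivariantly from noiseless uniform samples.

**Proof idea.** By Natarajan's lemma, a large group can switch many coordinates independently between two alternatives. These switches encode an LWE secret.

## 2 Preliminaries

**Notation.** Logarithms and the entropy $\mathsf H$ are in base two, and $d$ exceeds a sufficiently large constant. Inputs are uniform on $\mathcal H_d$, and inner products are taken in $L^2(\mathcal H_d)$. The *error* of $h$ on $f$ is $\|f-h\|^2$.

An element $g\in B_d$ acts by $(gx)_i=s_ix_{\pi(i)}$. It *moves* $i$ if $\pi(i)\ne i$. We write $|g|$ for the number of $i$ with $\pi(i)\neq i$ or $s_i=-1$. A *literal* is one of the $2d$ functions $\pm x_i$. For a group $K$, the orbit and stabilizer of $x$ are $Kx$ and $K_x$, and $\mathrm{mov}(K)$ is the set of coordinates moved by some element of $K$.

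### 2.1 Equivariant training

An algorithm $\mathcal A$ is $G$-equivariant if $\mathcal A(\mathcal D)\stackrel d=\mathcal A(g\mathcal D)\circ g$ for all $g\in G$. Here $\mathcal D$ is a distribution or a list of samples, and $g$ acts on the inputs. The errors of such an algorithm on the targets $f$ and $f\circ g$ have the same law.

Following [AB22], GD on a model $f_{\sf NN}$ is the iteration
$$\theta^{k+1}=\theta^k+\eta\,\mathbb E\big[(y-f_{\sf NN}(x;\theta^k))\,\Pi_R\nabla_\theta f_{\sf NN}(x;\theta^k)\big]+\xi^k,\qquad \xi^k\sim\mathcal N(0,\tau^2I),$$
where $\Pi_R$ projects onto the ball of radius $R$. It is *efficient* if $k,\eta,R,1/\tau\le\mathrm{poly}(d)$. SGD takes a gradient step on $(y-f_{\sf NN}(x;\theta))^2$ for each fresh sample, with no clipping or added noise.

A *learner of size $T$* is a randomized circuit of size at most $T$ that maps samples to a circuit for its hypothesis. We always take $T\ge d$. This covers SGD whenever training and evaluation can be performed within that size.

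### 2.2 The alignment bound

The $G$-alignment of $f$ is $\mathcal C(f;G)=\sup_{\|h\|=1}\mathbb E_{g\sim G}\langle f\circ g,h\rangle^2$.

**Theorem 2.1 ([AB22, Theorems A.4 and 3.1]).** Fix a model, an initialization and a function $\alpha$. Run GD on a random target $f$, and let $\mathcal C=\sup_{\|h\|=1}\mathbb E_f\langle f-\alpha,h\rangle^2$. Then, for $\epsilon>0$,
$$\mathbb P\big[\|f-f_{\sf NN}(\cdot;\theta^k)\|^2\le\|f-\alpha\|^2-\epsilon\big]\le\frac{\eta R\sqrt{k\mathcal C}}{2\tau}+\frac{\mathcal C}{\epsilon}.$$
If GD is $G$-equivariant, the same bound holds for a fixed $f$, with $\alpha=0$ and $\mathcal C=\mathcal C(f;G)$.

## 3 The cost of learning one function with GD

### 3.1 Effective order and the number of orbits

**Theorem 3.1.** If $G\le B_d$ has $N$ orbits on $\mathcal H_d$, then
$$|G|_{\rm eff}^{1/9}\;\le\;2^d/N\;\le\;\max_x|Gx|\;\le\;|G|_{\rm eff}.$$

The last two inequalities are immediate. For the first, we show that stabilizers move few coordinates when orbits are short.

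**Lemma 3.2.** Let $K$ be a group of signed permutations of a set $W$, and let $x\in\{+1,-1\}^W$ have any distribution. Then
$$\tfrac14\,\mathbb E|\mathrm{mov}(K_x)|\le |W|-\mathsf H(x)+\mathbb E\log|Kx|.$$

*Proof.* Given $x$, draw $g$ uniformly from $K_x$, and let $m(g)$ be the number of coordinates it moves. A point fixed by $g$ is determined by one coordinate from each cycle, and there are at most $|W|-m(g)/2$ cycles. Hence
$$\mathsf H(x)+\mathbb E\log|K_x|=\mathsf H(g)+\mathsf H(x\mid g)\le\log|K|+|W|-\tfrac12\mathbb E\,m(g).$$
Each coordinate in $\mathrm{mov}(K_x)$ is moved by at least half of $K_x$, since the elements that do not move it form a proper subgroup. So $\mathbb E\,m(g)\ge\frac12\mathbb E|\mathrm{mov}(K_x)|$. Now use $|K|=|K_x||Kx|$. ∎

*Proof of Theorem 3.1.* Let $\Delta=d-\log N$. Draw an orbit uniformly, and then draw $x$ uniformly from it. The law of $x$ is $G$-invariant. For an invariant set $Y$ of coordinates, define
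$$\Phi(Y)=|Y|-\mathsf H(x_Y)+\mathbb E\log|Gx_Y|.$$
Then $\Phi([d])=\Delta$ and $\Phi(Y)\ge\mathbb E\log|Gx_Y|$. Choose $Y$ to minimize $\Phi(Y)+(d-|Y|)/8$, and put $Z=[d]\setminus Y$. Comparing with $[d]$ gives
$$\Phi(Y)+|Z|/8\le\Delta.\tag{1}$$
Let $K=G^Y$ and $\rho_i=\mathbb P[i\in\mathrm{mov}(K_{x_Y})]$ for $i\in Y$. By Lemma 3.2,
$$\sum_{i\in Y}\rho_i\le4\Phi(Y).\tag{2}$$

*Each $\rho_i$ is at most $1/2$.* Let $W\subseteq Y$ be an orbit of coordinates. By invariance, $\rho_i$ is constant on $W$. Condition on $x_{Y\setminus W}$, and apply Lemma 3.2 to $x_W$ and the group induced on $W$ by the stabilizer of $x_{Y\setminus W}$. Under this group the orbit of $x_W$ has size $|Gx_Y|/|Gx_{Y\setminus W}|$, and its stabilizer moves exactly $W\cap\mathrm{mov}(K_{x_Y})$. Averaging, and then using the minimality of $Y$, we get
$$\tfrac14\sum_{i\in W}\rho_i\le\Phi(Y)-\Phi(Y\setminus W)\le|W|/8.$$

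*The group $K$ is small.* Let $y_1,y_2,\dots$ be independent copies of $x_Y$, and let $K_r=K_{y_1}\cap\dots\cap K_{y_r}$. Then $\mathbb E|\mathrm{mov}(K_r)|\le\sum_i\rho_i^r$.

An element of $K_r$ fixes $y_1$, so it cannot flip the sign of a coordinate that it does not move. It follows that $K_r$ is almost surely trivial for large $r$, and that
$$[K_r:K_{r+1}]=|K_r\,y_{r+1}|\le2^{|\mathrm{mov}(K_r)|}.$$
Multiplying the indices and using (2),
$$\log|K|\le\mathbb E\log|Ky_1|+\sum_{r\ge1}\sum_i\rho_i^r\le\Phi(Y)+2\sum_i\rho_i\le9\Phi(Y).$$
Together with (1), this gives $\log|G|_{\rm eff}\le|Z|+9\Phi(Y)\le9\Delta$. ∎

**Corollary 3.3.** $\mathbb E_{g\sim G}\,4^{-|g|}\le|G|_{\rm eff}^{-1/9}$.

*Proof.* Let $\tilde G\le B_{2d}$ be $G$ acting by unsigned permutations of the literals. An element $g$ moves $2|g|$ literals, so it fixes at least a $4^{-|g|}$ fraction of $\mathcal H_{2d}$. Burnside's lemma and Theorem 3.1 give $\mathbb E\,4^{-|g|}\le|\tilde G|_{\rm eff}^{-1/9}$.

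Given an invariant set $\tilde Z$ of literals, let $Z$ be the set of their coordinates. It is invariant and $|Z|\le|\tilde Z|$. The action outside $\tilde Z$ determines the signed action outside $Z$. Therefore $|G|_{\rm eff}\le|\tilde G|_{\rm eff}$. ∎

### 3.2 One target that is hard for every group

**Theorem 3.4.** There are an absolute constant $c>0$ and an explicit function $f_*:\mathcal H_d\to\{+1,-1\}$ such that
$$\mathcal C(f_*;G)\le2\,|G|_{\rm eff}^{-c}\qquad\text{for every }G\le B_d.$$
The function is computed by a ReLU network with two hidden layers and $O(d)$ neurons. Any $G$-equivariant GD reaches error at most $1-\epsilon$ on $f_*$ with probability at most
$$\frac{\eta R\sqrt k}{\tau}\,|G|_{\rm eff}^{-c/2}+\frac2\epsilon\,|G|_{\rm eff}^{-c}.$$

Appendix A constructs $f_*$ and its network, and proves the following.

**Lemma 3.5.** There is an absolute constant $c_0\in(0,1)$ such that $|\langle f_*,f_*\circ g\rangle|\le2^{1-c_0|g|}$ for every $g\in B_d$.

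*Proof of Theorem 3.4.* The alignment is the top eigenvalue of the matrix $\big(\langle f_*\circ g,f_*\circ g'\rangle/|G|\big)_{g,g'\in G}$. Every row has absolute sum $\mathbb E_g|\langle f_*,f_*\circ g\rangle|$. By Lemma 3.5, Jensen's inequality and Corollary 3.3,
$$\mathcal C(f_*;G)\le2\,\mathbb E_g2^{-c_0|g|}\le2\big(\mathbb E_g4^{-|g|}\big)^{c_0/2}\le2|G|_{\rm eff}^{-c_0/18}.$$
The bound for GD follows from Theorem 2.1. ∎

### 3.3 A matching upper bound

**Theorem 3.6.** Let $G\le B_d$, let $M=|G|_{\rm eff}$, and let $f:\mathcal H_d\to[-1,1]$. Then $\mathcal C(f;G)\ge\|f\|^2/M^2$.

Moreover, there is a linear model with at most $M^2$ features, each computed with one evaluation of $f$, on which GD and SGD from $\theta^0=0$ are $G$-equivariant. Both reach expected error $\epsilon\in(0,1)$ on $f$:

- GD takes $\lceil M^2/\epsilon\rceil$ steps, with $\eta,R,1/\tau\le\mathrm{poly}(M/\epsilon)$.
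- SGD takes $O((1+\gamma^2)M^4/\epsilon^3)$ steps, if the labels have independent centered noise of variance $\gamma^2\ge0$.

The proof is in Appendix B. Theorems 3.4 and 3.6 give the classification.

**Corollary 3.7.** For a sequence of groups $G_d\le B_d$, the following are equivalent.

1. Outside an invariant set of $O(\log d)$ coordinates, $G_d$ acts as a group of order $\mathrm{poly}(d)$.
2. Every Boolean function with polynomial-size circuits is learned, to any inverse-polynomial error, by efficient $G_d$-equivariant GD on a polynomial-size model.
3. Some efficient $G_d$-equivariant GD reaches error $1-1/\mathrm{poly}(d)$ on $f_*$ with probability at least $2/3$.

## 4 The cost of learning a class

The following assumption is used only in part (c) below.

**Assumption 4.1 (Exponentially secure weak pseudorandom functions).** There are $\delta>0$ and polynomial-time computable functions $P_u:\mathcal H_n\to\{+1,-1\}$, with keys $u\in\{0,1\}^n$, such that the following holds for large $n$. For a uniform key, no circuit of size $2^{\delta n}$ distinguishes uniform samples $(z,P_u(z))$ from samples with independent random labels with advantage $1/2$.

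Call a class of functions $\mathcal H_d\to[-2,2]$ *easy* if a polynomial-size circuit recovers a circuit for each member $f$ from the $d$ numbers $\mathbb E[f(x)x_i]$, given to accuracy $1/(3d^2)$. An easy class is exactly learnable from polynomially many samples.

**Theorem 4.2.** Let $G\le B_d$ and $m=\min(|G|,2^{d-1})$.

(a) A learner of size $T$ for a class of functions $\mathcal H_d\to[-2,2]$ can be replaced by a $G$-equivariant learner of size $\mathrm{poly}(m,T,1/\epsilon)$. The error and the failure probability each increase by at most $\epsilon$.

(b) There is an easy class such that every $G$-equivariant GD, on some member, reaches error at most $1-\epsilon$ with probability at most $\frac{\eta R}{\tau}\sqrt{k/m}+\frac{2}{m\epsilon}$.

(c) Under Assumption 4.1, there is an easy class such that every $G$-equivariant learner that reaches error $1/2$ with probability $2/3$ on each member has size $m^{\Omega(1)}$.

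The proof is in Appendix C.

## 5 Hardness for SGD under any large group

Let $q=2^t$ with $t\ge1$. In *binary-secret LWE*, one must distinguish samples $(a,\langle a,u\rangle+e)\in\mathbb Z_q^n\times\mathbb Z_q$ from uniform samples. The secret $u\in\{0,1\}^n$ is uniform. Each sample has a fresh uniform $a$ and an independent integer error $e$. LPN is the case of $q=2$ and Bernoulli errors.

Let $\psi$ be the $1$-periodic function equal to $+1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. A learner of size $T$ *weak-learns* a Boolean function if it reaches error $1-1/T$ with probability $2/3$.

**Theorem 5.1.** Let $G\le B_d$ and $n\ge1$, and suppose $n(t+1)\le\log|G|/(6\log 2d)$. There is a function $f(x)=\psi(\langle w,x\rangle)$ with the following properties.

(a) Let $q=2$. If a $G$-equivariant learner of size $T$ weak-learns $f$ from labels flipped at a constant rate $p<1/2$, then a circuit of size $\mathrm{poly}(T)$ solves LPN in dimension $n$, at rate $p$, with advantage $1/2$.

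(b) If a $G$-equivariant learner of size $T$ weak-learns $f$ from noiseless labels, then a circuit of size $\mathrm{poly}(T)$ solves binary-secret LWE in dimension $n$ with advantage $1/2$, whenever $\mathbb E|e|\le q/T^4$.

The proof is in Appendix D.1.

**Assumption 5.2 (Subexponential LWE).** There is $\delta>0$ such that, for large $n$, modulus $q=2^{\lceil n^\delta\rceil}$ and some error law with $\mathbb E|e|\le\sqrt q$, no circuit of size $q$ solves binary-secret LWE with advantage $1/2$.

See [BLP+13] for the reduction from uniform secrets to binary secrets.

**Corollary 5.3.** Under Assumption 5.2 there is $c>0$ such that the following holds whenever $s=\log|G|/\log2d$ exceeds a constant. Some function $\psi(\langle w,x\rangle)$ is not weak-learned from noiseless samples by any $G$-equivariant learner of size $2^{s^c}$.

*Proof.* Take the largest $n$ with $n(\lceil n^\delta\rceil+1)\le s/6$, so that $n=\Theta(s^{1/(1+\delta)})$. By Theorem 5.1(b), a learner of size $q^{c'}$ contradicts the assumption if $c'\le1/8$ is a small enough constant. ∎

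By [AB22, Proposition 2.5], SGD on fully-connected networks with i.i.d. initialization is permutation-equivariant. So for these networks the corollary gives a lower bound of $2^{d^{\Omega(1)}}$. Equivariance under $B_d$ cannot give such a bound for the target $f_{\rm mod8}(x)=\sum_ix_i\bmod8$ of [AB22, Theorem 4.4]:

**Proposition 5.4.** Fix $\gamma>0$. A $B_d$-equivariant learner of size $\exp((\gamma^2/32+o(1))\ln^2d)$ learns $f_{\rm mod8}$ to expected error $o(1)$ under $\mathcal N(0,\gamma^2)$ label noise.

The proof is in Appendix D.2.

## 6 Discussion

Our upper bounds use models built from the target, or from a given learner. They limit what can be proved from equivariance, and do not predict that a standard architecture will succeed. The exponents in our upper and lower bounds agree only up to constant factors, and the constant in Theorem 3.4 is small.

For a single function and arbitrary algorithms, the classification is incomplete. Theorem 3.6 and Corollary 5.3 show that the cost is quasipolynomially bounded exactly when $|G|$ is, under Assumption 5.2. We do not know whether every superpolynomial effective order suffices for superpolynomial hardness, as it does for GD. It also remains open to classify the compact subgroups of $O(d)$ acting on the sphere.

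## A The hard target, proof of Lemma 3.5

### A.1 Construction

Kassabov [Kas07, Theorem 3] gives, for every $n$, an explicit generating set of $S_n$ of bounded size whose Cayley graph has vertex expansion at least an absolute constant $\beta>0$. List the generators and their inverses as $\sigma_1,\dots,\sigma_L$. Pad the list with identities so that $\sigma_1=\mathrm{id}$ and $L$ is a large absolute constant.

Let $A$ be a set containing at most half of the ordered pairs of distinct elements of $[n]$. Applying expansion to $\{\sigma:(\sigma(1),\sigma(2))\in A\}$ gives
$$\sum_{j=1}^L|\sigma_jA\setminus A|\ge\beta|A|.\tag{3}$$

Fix two non-isomorphic connected graphs $\Lambda_0,\Lambda_1$ on $[L]$, each having no nontrivial automorphism and having every edge in a triangle. For large $L$, almost every pair of graphs qualifies (see [ER63] for asymmetry).

Let $n=\lfloor d/(4L)\rfloor\ge3$. Define a graph with $d$ vertices and edge set $E$ as follows.

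- For $b\in\{0,1\}$ and $i\in[n]$, place a copy of $\Lambda_b$ on the *core* vertices $(b,i,j)$, $j\in[L]$. Call this copy a *gadget*.
- Join $(0,i,j)$ to $(1,\sigma_j(i),j)$ for all $i$ and $j$.
- Attach one new leaf to each core vertex.
- Leave the remaining vertices, fewer than $4L$, isolated.

The maximum degree is at most $L+1$. Every triangle lies inside a gadget, because the edges between the sides $b=0$ and $b=1$ form a matching.

Write $x_i=(-1)^{v_i}$ with $v_i\in\{0,1\}$, and define
$$f_*(x)=(-1)^{Q(v)},\qquad Q(v)=\sum_{\{i,j\}\in E}v_iv_j.$$
One hidden layer computes the products $v_iv_j=\mathrm{ReLU}(v_i+v_j-1)$. A second interpolates $z\mapsto(-1)^z$ on $\{0,\dots,|E|\}$. Each has $O(d)$ neurons.

### A.2 A permutation that moves many vertices changes many edges

**Lemma A.1.** Let $\pi$ permute the vertices, and let $U$ be the set of endpoints of edges in $E\triangle\pi^{-1}E$. Then $\pi$ moves $O(|U|+1)$ vertices.

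*Proof.* If $v\notin U$, then $\pi$ maps the neighborhood of $v$ onto that of $\pi(v)$. Call $i\in[n]$ *good* if the two gadgets with index $i$, and their leaves, avoid $U$. At most $|U|$ indices are not good.

Consider a gadget with a good index. It is connected and its edges lie in triangles, so $\pi$ maps it into a single gadget. The two have the same size, and $\pi$ preserves adjacency and non-adjacency there, so this map is an isomorphism. By the choice of $\Lambda_0,\Lambda_1$,
$$\pi(b,i,j)=(b,\lambda_b(i),j)$$
for some indices $\lambda_b(i)$. The leaves follow their core vertices, since their images have degree one.

If $i$ and $\sigma_j(i)$ are both good, the matching edge between them forces $\lambda_1(\sigma_j(i))=\sigma_j(\lambda_0(i))$. Taking $j=1$ shows that $\lambda_0=\lambda_1$ on good indices. Call this map $\lambda$, and let
$$A=\{(i,\lambda(i)):i\text{ is good and }\lambda(i)\ne i\}.$$
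Then $\sigma_j$ maps $(i,\lambda(i))\in A$ back into $A$ whenever $\sigma_j(i)$ is good. So $|\sigma_jA\setminus A|\le|U|$. Since $|A|\le n\le n(n-1)/2$, inequality (3) gives $|A|\le L|U|/\beta$. Finally, $\pi$ moves at most $4L(|A|+|U|+1)$ vertices. ∎

### A.3 Bounding the correlation

*Proof of Lemma 3.5.* Work over $\mathbb F_2$, where $g$ acts by $v\mapsto Pv+s$ with $(Pv)_i=v_{\pi(i)}$. Let $J$ be the adjacency matrix of the graph. Then $\langle f_*,f_*\circ g\rangle=\mathbb E_v(-1)^{F(v)}$, where
$$F(v)=Q(v)+Q(Pv)+\langle Js,Pv\rangle+Q(s).$$
Let $r$ be the number of variables that occur in $F$.

*We have $|g|=O(r+1)$.* The quadratic monomials of $F$ are the edges of $E\triangle\pi E$, a graph isomorphic to $E\triangle\pi^{-1}E$. By Lemma A.1, $\pi$ moves $O(r+1)$ vertices.

The linear monomials show that $Js$ has Hamming weight at most $r$. For a core vertex $a$ with leaf $a'$,
$$s_a=(Js)_{a'},\qquad s_{a'}=(Js)_a+\sum_{b\text{ core},\ b\sim a}s_b.$$
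So $s$ is nonzero on at most $r$ core vertices and at most $(L+1)r$ leaves. There are fewer than $4L$ other vertices, which proves the claim.

*The correlation is $2^{-\Omega(r)}$.* If a variable occurs in $F$ only linearly, the correlation is zero. Otherwise $E\triangle\pi E$ has at least $r/2$ edges, and its maximum degree is at most $D=2L+2$. A greedy choice gives an induced matching with at least $r/(4D^2)$ edges.

Fix all variables outside this matching. Up to sign, $(-1)^F$ becomes a product of independent factors $(-1)^{v_iv_j+av_i+bv_j}$, each of mean $\pm\frac12$. Hence $|\langle f_*,f_*\circ g\rangle|\le2^{-r/(4D^2)}$. Since $r\ge\Omega(|g|)-1$, the lemma follows. ∎

## B The upper bound, proof of Theorem 3.6

Let $Z$ attain the minimum in Definition 1.1, and let $Y=[d]\setminus Z$. For $h\in G^Y$ and $z,z'\in\{+1,-1\}^Z$, define
$$\varphi_{h,z,z'}(x)=\mathbf 1[x_Z=z]\;f(z',hx_Y),\qquad f_{\sf NN}(x;\theta)=\theta^\top\varphi(x).$$
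There are at most $M^2$ features, and $\|\varphi(x)\|_2^2\le M$. We have $f=\sum_z\varphi_{\mathrm{id},z,z}$, so $f=\theta_*^\top\varphi$ with $\|\theta_*\|_2^2\le M$.

Since $\varphi_{h,z,z'}\circ g=\varphi_{hg,\,g^{-1}z,\,z'}$, the group permutes the features. Transforming the data by $g$ therefore permutes the coordinates of the iterates, in law, and both GD and SGD are $G$-equivariant.

All the functions $f\circ g$ lie in the span of the features. So the operator $\mathbb E_g[(f\circ g)\otimes(f\circ g)]$ has trace $\|f\|^2$ and rank at most $M^2$. This proves the bound on the alignment.

Let $\Sigma=\mathbb E[\varphi\varphi^\top]$, so that $\operatorname{tr}\Sigma\le M$. Let $\delta_k=\theta^k-\theta_*$. The expected error at step $k$ is $e_k=\mathbb E[\delta_k^\top\Sigma\delta_k]$. We use the inequality $\lambda(1-a\lambda)^{2k}\le1/(2ak)$, valid for $0\le\lambda\le1/a$.

*GD.* Take $\eta=1/M$ and $R=\sqrt M$, so that clipping is inactive. Then $\delta_{k+1}=(I-\eta\Sigma)\delta_k+\xi^k$, and
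$$e_k\le M^2/(2k)+k\tau^2M.$$
Choose $k=\lceil M^2/\epsilon\rceil$ and $\tau^2=\epsilon/(2kM)$.

*SGD.* Here $\delta_{k+1}=(I-2\eta\Sigma)\delta_k+2\eta\zeta_k$, where the $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|_2^2\le M(e_k+\gamma^2)$. If $2\eta M\le1$, unrolling the recursion gives
$$e_k\le\min\Big(1,\frac M{4\eta k}\Big)+4\eta^2M^2\sum_{j<k}(e_j+\gamma^2).$$
Take $n=\lceil2(2+\gamma^2)M^4/\epsilon^3\rceil$ steps and $\eta=M/(2\epsilon n)$. Then $2\eta M\le1$ and $4\eta^2M^2n(2+\gamma^2)\le\epsilon/2$. By induction $e_k\le2$ for all $k\le n$, and hence $e_n\le\epsilon$. ∎

## C Learning a class, proof of Theorem 4.2

We use the following test here and in Appendix D. If $f$ is Boolean and $\|f-h\|^2\le1-\epsilon$, then the clipping $\bar h$ of $h$ to $[-1,1]$ satisfies the same bound. Hence
$$\langle f,\bar h\rangle\ge\epsilon/2.\tag{4}$$
So $O(\epsilon^{-2})$ fresh samples distinguish the labels of $f$ from independent random signs, with failure probability $1/100$.

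*Part (a).* If $|G|>2^{d-1}$, memorize the target from $O(2^d(d+\log(1/\epsilon)))$ samples. This is equivariant.

Otherwise, run the given learner $\mathcal A$ on each transformed sample list $g\mathcal D$, with independent randomness. Clip the candidates $\mathcal A(g\mathcal D)\circ g$ to $[-2,2]$. Return the best one on $O(\epsilon^{-2}\log(2|G|/\epsilon))$ fresh samples, breaking ties uniformly at random. Transforming the data only reindexes the candidates, so this learner is equivariant. The candidate for $g=\mathrm{id}$ is the original hypothesis, and Hoeffding's inequality finishes the proof.

*The class for parts (b) and (c).* Let $n=\lfloor\log m\rfloor\le d-1$. Choose distinct elements $g_u\in G$, for $u\in\{0,1\}^n$, so that a polynomial-size circuit computes $u$ from $g_u$.

To do so, consider the chain of subgroups obtained by fixing the literals $x_1,x_2,\dots$ in turn. Each index in the chain is at most $2d$. Every element of $G$ is a unique product of coset representatives, which can be read off one at a time. This numbers $G$ in mixed radix, and we take its first $2^n$ elements.

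Given efficiently computable Boolean functions $P_u$ on $\mathcal H_n$, define
$$\alpha(x)=d^{-2}\sum_{i=1}^d i\,x_i,\qquad F_u(x)=\alpha(x)+P_u(x_1x_d,\dots,x_nx_d),\qquad f_u=F_u\circ g_u.$$
The second term of $F_u$ is even. So the degree-one Fourier coefficients of $f_u$ are those of $\alpha\circ g_u$, namely a signed rearrangement of $1/d^2,\dots,d/d^2$. Estimates to accuracy $1/(3d^2)$ reveal $g_u$, and hence $u$. Thus the class $\{f_u\}$ is easy.

For an equivariant algorithm, the errors on $f_u$ and on $F_u$ have the same law. It therefore suffices to prove hardness of $\{F_u\}$.

*Part (b).* Take $P_u(z)=\prod_iz_i^{u_i}$. The functions $F_u-\alpha$ are orthonormal. Apply Theorem 2.1 to $F_u$ with $u$ uniform, baseline $\alpha$ and $\mathcal C=2^{-n}\le2/m$. The resulting bound holds on average over $u$, and so for some $u$.

*Part (c).* Take $P_u$ from Assumption 4.1. Given a challenge sample $(z,y)$, draw $x_{n+1},\dots,x_d$ uniformly and set $x_i=z_ix_d$ for $i\le n$. Pass $(x,\alpha(x)+y)$ to the learner.

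If the labels come from $P_u$, these are samples of $F_u$. With probability $2/3$, the output $h$ then satisfies $\|(F_u-\alpha)-(h-\alpha)\|^2\le1/2$. Applying test (4) to $h-\alpha$ gives a distinguisher of size $\mathrm{poly}(T)$ and advantage at least $1/2$. Therefore $\mathrm{poly}(T)\ge2^{\delta n}$. ∎

## D Proofs for SGD

### D.1 Reduction from LWE, proof of Theorem 5.1

*Step 1: independent switches.* A family of maps $X\to X'$ *shatters* $I\subseteq X$ if each $i\in I$ has two distinct values such that all $2^{|I|}$ combinations occur in the family. Natarajan's lemma [SB14, Lemma 29.4] states that the family has at most $(|X|\,|X'|^2)^D$ members, where $D$ is the largest size of a shattered set.

View $g\in G$ as the map sending $i$ to the literal $(gx)_i$. We obtain a shattered set $I$ with $|I|\ge\log|G|/(3\log2d)$, and literals $\ell_i^0\ne\ell_i^1$ for $i\in I$. Literals belonging to different indices involve different variables, because they occur together in a signed permutation. After discarding at most half of $I$, we are in one of two cases:

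- $\ell_i^1=-\ell_i^0$ for all $i\in I$. Set $\nu=2$.
- $\ell_i^0$ and $\ell_i^1$ involve different variables for all $i\in I$. Set $\nu=1$.

Choose disjoint ordered blocks $I_1,\dots,I_n\subseteq I$ of size $t+1$. For each $u\in\{0,1\}^n$, choose $g_u\in G$ with $(g_ux)_i=\ell_i^{u_r}(x)$ for all $r$ and all $i\in I_r$.

*Step 2: the target.* For signs $z_0,\dots,z_t$, let
$$V(z)=\tfrac12\Big(z_0+\sum_{j=1}^t2^{j-1}z_j\Big).$$
For fixed $z_0$, this is a bijection from the other $t$ signs onto $q$ consecutive integers. Define
$$\phi(x)=\frac1{\nu q}\sum_{r=1}^nV(x_{I_r}),\qquad f(x)=\psi(\phi(x)).$$
The function $\phi$ is linear in $x$, and
$$\phi(g_ux)=\phi(g_0x)+\frac{\langle a(x),u\rangle}q,\qquad a_r(x)=\frac{V(\ell^1_{I_r}(x))-V(\ell^0_{I_r}(x))}{\nu}.\tag{5}$$
In the first case $a_r=V(\ell^1_{I_r})$. In the second, $a_r$ is a difference of two integers that depend on disjoint variables.

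In both cases, once the other variables are fixed, $a_r\bmod q$ is a bijective function of the last $t$ literals of $\ell^1_{I_r}$. These literals affect no other $a_{r'}$. So, given a uniform $a\in\mathbb Z_q^n$, we can efficiently produce a uniform $x\in\mathcal H_d$ with $a(x)\equiv a$: draw the other variables uniformly and solve for the remaining ones.

*Step 3: converting samples.* Map a challenge sample $(a,b)$ to
$$\big(x,\ \psi(\phi(g_0x)+b/q)\big).$$
If $b$ is uniform, the label is an independent random sign, since $\psi(\cdot+\frac12)=-\psi$.

If $b=\langle a,u\rangle+e$, then by (5) the label is $\psi(\phi(g_ux)+e/q)$. For $q=2$ this equals $(-1)^ef(g_ux)$, as part (a) requires.

For general $q$, the phase $\phi(g_ux)$ lies in $\frac1{\nu q}\mathbb Z$, and it takes each value modulo $1$ with probability at most $1/q$. A shift by $e/q$ changes $\psi$ at no more than $2\nu|e|$ of these values. So the label differs from $f(g_ux)$ with probability at most $4\,\mathbb E|e|/q$. In part (b), the first $T^3$ converted samples are therefore all correctly labeled, except with probability $4/T$.

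*Step 4: distinguishing.* By equivariance, the learner weak-learns $f\circ g_u$ for every $u$. Run it on the converted samples, and apply test (4) with $O(T^2)$ further samples. In part (a), the label noise multiplies the correlation by the constant $1-2p$.

The test accepts uniform challenges with probability at most $1/100$. It accepts LWE challenges with probability at least $2/3-1/100-4/T$. The advantage is at least $1/2$, and the circuit has size $\mathrm{poly}(T)$. ∎

### D.2 Learning sum-mod-8, proof of Proposition 5.4

It suffices to learn $f_{\rm mod8}(x\odot s)$ for every unknown $s\in\mathcal H_d$, where $\odot$ is the entrywise product. These functions form the $B_d$-orbit of $f_{\rm mod8}$. Applying a uniformly random element of $B_d$ to the data, and composing the output with it, then makes the learner equivariant.

Let $S=\{j:s_j=1\}$ and $\chi_S(x)=\prod_{j\in S}x_j$. As observed in [AB22, Appendix D.2],
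$$\sum_jx_js_j\equiv2\chi_S(x)+2|S|-2-\sum_jx_j\pmod 8.$$
Try all four values of $|S|\bmod4$. For the correct value, the noiseless label is one of two known numbers at distance $4$, selected by $\chi_S(x)$. An affine change of the label gives $y'=\chi_S(x)+\mathcal N(0,\sigma^2)$, where $\sigma=\gamma/2$.

We keep only the most reliable labels, as in ordered-statistics decoding [FL95]. The magnitude $|y'|$ is independent of $x$. Given $|y'|$, the sign of $y'$ is wrong with probability $1/(1+e^{2|y'|/\sigma^2})$. Keep a sample if
$$|y'|\ge\tfrac{\sigma^2}2\ln(d\ln d).$$
This happens with probability $\exp(-(\sigma^2/8+o(1))\ln^2d)$. So we collect $2d$ such samples within the stated size, with probability $1-o(1)$.

Each kept sign is wrong with probability at most $1/(d\ln d)$. Thus, with probability $1-o(1)$, all kept signs are correct and the kept inputs span $\mathbb F_2^d$. Gaussian elimination then recovers $S$. Choosing among the four candidates on $d$ fresh samples gives expected error $o(1)$. ∎
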